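# THE PRICE OF HONEST SOFT TOKENS: ROUND BOUNDS FOR CALIBRATED FEEDBACK IN AC⁰ MASKED DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion model that may write only correct answers or blanks can be unable to start. On the global-parity task, no polynomial number of $\mathrm{AC}^0$ rounds suffices (Anonymous, 2026). A natural repair is to let the model write calibrated probabilities. We study this repair for binary answers, uniform inputs, no padding and nonuniform $\mathrm{AC}^0$ rounds.

When positions are calibrated one at a time, the impossibility disappears. For every task with balanced answer bits, five perfectly calibrated values simulate a latent state of one bit per answer position, with slowdown $O(n)$. A nearly linear slowdown is also necessary. Suppose beliefs have precision $2\le p\le\sqrt n$ and must be calibrated given the last $k+1\le\mathrm{poly}(n)$ canvases. Then global parity takes $\widetilde\Theta((k+1)n/p)$ rounds, against $O(\log n)$ with latent state. Calibration given the entire history restores the impossibility.

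These results follow from general bounds in terms of the biased sets that a constant-depth circuit can recognize. For a broadcast version of majority, the same bounds give $\widetilde\Theta((k+1)\sqrt n/2^p)$ rounds when $p\le(\frac12-\varepsilon)\log n$. The lower bounds require miscalibration to be very rare, and we prove that this requirement is necessary.

## 1 INTRODUCTION

"*A wise man, therefore, proportions his belief to the evidence.*"
David Hume

*Rethinking Reasoning Through Masks* (Anonymous, 2026; henceforth RRM) isolates a semantic obstacle to reasoning with masked diffusion models (MDMs). If every visible token must be a correct answer, unfinished work has nowhere to go. Its example, written over $\pm1$, is

$$\mathrm{GPAR}_n(x)_i=x_i\prod_{j=1}^n x_j,\qquad i=1,\dots,n.$$

No answer-faithful MDM computes this task in polynomially many $\mathrm{AC}^0$ rounds. A model with latent state needs $O(\log n)$.

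Between these two interfaces lies soft feedback, in which each position passes its predicted distribution to the next round (Chen et al., 2023; Hersche et al., 2026). RRM tests this interface in its Vocabulary-Simplex ablation, but its lower bounds for token states do not cover it. Without a semantic condition they cannot, because an arbitrary probability is just a register. The counterpart of faithfulness is calibration: a token displayed with probability $3/4$ should be right three times in four.

*If a model may remember only calibrated beliefs about its answer,*
*how long must it think?*

One might expect it never to start, since a shallow circuit has almost no evidence about parity. We show that it does start. It begins with an exponentially rare set of inputs whose answers it knows, and uses their accuracy to cover for other inputs that are still computing. The solved set then grows geometrically. We also show that no calibrated model can do substantially better.

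This gives an extension of RRM's separation together with its limit. The impossibility extends to soft tokens calibrated given their whole history, even on average. For a polynomially bounded window of history, it becomes a nearly linear lower bound times the window length, tight up to logarithmic factors. The best earlier lower bound we know for soft feedback on this task is $\Omega(\log n/\log\log n)$, obtained by unrolling the rounds. Section A discusses related work, and Section B contains all proofs.

## 2 BACKGROUND

A task maps $x\in\{\pm1\}^n$ to $Y\in\{\pm1\}^m$. Probabilities refer to uniform $x$. The task is **balanced** if $\mathbb E Y_i=0$ for all $i$.

A **soft MDM** keeps a canvas $b_t\in[-1,1]^m$ with

$$b_0=0,\qquad b_t=F_t(x,b_{t-1}).$$

The **belief** $b_{t,i}$ assigns probability $(1+b_{t,i})/2$ to $Y_i=1$, so zero plays the role of the mask. As in RRM, each $F_t$ is a circuit of constant depth $d$ and polynomial size that may depend on $t$. There is no padding. The model computes the task if $b_T=Y$ on every input.

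The model has **resolution** $\delta$ if every nonzero belief has magnitude at least $\delta$. By **precision** $p\ge2$ we mean resolution $\delta_p=1/(2^{p+1}+2)$. Multiples of $\delta_p$ take $p+O(1)$ bits to store.

An audit compares beliefs with conditional means. The **$k$-audit** measures

$$e_{t,i}=\bigl|\mathbb E[Y_i\mid b_{t-k},\dots,b_t]-b_{t,i}\bigr|,$$

where canvases before round 1 are zero. The weaker **positionwise audit** conditions only on $b_{t,i}$. The **full-history audit** has $k=T-1$.

A model is **perfectly calibrated** for an audit if $e_{t,i}$ is always zero. By strict propriety, this holds exactly when no post-processing of the audited information lowers the cross-entropy. A model **passes with failure $\alpha$** if

$$\Pr[b_{t,i}\ne0\text{ and }e_{t,i}>\delta/2]\le\alpha\qquad\text{for all }t,i.$$

Our lower bounds assume only this second condition. An answer-faithful MDM has $\delta=1$ and passes every audit with failure zero.

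## 3 LENDING CERTAINTY

Suppose one group of inputs displays its correct answer, while an equally large group displays a scratch bit unrelated to the answer. Together they are right with probability $3/4$, so both may display that confidence. The second group has gained a bit of memory. Once it finishes computing, it can do the same for a new group. Runs on different inputs never communicate, since the pooling occurs only in the auditor's statistics.

**Theorem 1** (Calibrated simulation)**.** *Let a balanced task with $m\le\mathrm{poly}(n)$ outputs be computed in $T_0\ge1$ nonuniform $\mathrm{AC}^0$ rounds with at most $m$ bits of latent state. Then a soft MDM with beliefs in $\{0,\pm\frac12,\pm1\}$ computes it in $O(nT_0)$ rounds and is perfectly calibrated for the positionwise audit.*

The proof is in Sections B.2 and B.3. For example, a single perfectly calibrated token with five possible values computes parity in $O(n^2)$ rounds. Calibration therefore does not certify that a forecast is free of hidden computation.

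## 4 WHEN NO BELIEF IS READY

The simulation is slow because it starts from so few inputs. The following notion measures the best available start. A set $A$ is a **$(\beta,\eta)$-hint** for a $\pm1$-valued function $G$ if

$$\bigl|\mathbb E[\mathbf 1_A G]\bigr|\ge\beta\Pr[A]+\eta.$$

Such a set supports a belief of size $\beta$ with evidence $\eta$ to spare.

**Theorem 2** (Growth of belief)**.** *Let a soft MDM of resolution $\delta$ run for $T$ rounds of depth $d$ and size $s$, and pass the $k$-audit with failure $\alpha$. Suppose no circuit of depth $d+2$ and size $4Ts$ recognizes a $(\delta/4,\eta)$-hint for any $Y_i$. Then*

$$\Pr[b_t\ne0\text{ for some }t\le T]\le(\eta+2\alpha)\left(1+\frac{8m(k+1)}{\delta}\right)^{\lceil T/(k+1)\rceil}.$$

*With $k=0$, the same bound holds for the positionwise audit.*

The proof is in Section B.4. An input that leaves the blank canvas for the first time must be supported by a hint or by inputs that left earlier. To be confused with it, those inputs must have been blank for the last $k$ rounds. The number of output positions enters the resulting round bound only logarithmically.

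## 5 OUTLASTING AN AUDIT

To match Theorem 2, an input must keep what it has learned through $k$ entirely blank canvases. It can do so by returning to the blank canvas only when its answer agrees with a particular input bit. Finding the canvas blank later tells it the answer.

We carry this out for tasks that broadcast one bit. A **write-once program** for $G:\{\pm1\}^n\to\{\pm1\}$ has $S$ cells $v_1(u),\dots,v_S(u)\in\{\pm1\}$, with $v_S=G$. The cells form $L$ nonempty layers, each computed in $\mathrm{AC}^0$ from $u$ and the earlier layers. The **broadcast task** $\mathrm{BC}_G$ has input $(u,r,\xi)$ and outputs

$$Y_i=r_iG(u),\qquad i=1,\dots,2S.$$

Here $\xi$ consists of $2S+2p+3$ input bits that the answer ignores. Section B.6 finds this structure inside $\mathrm{GPAR}_n$ itself.

**Theorem 3** (Matching construction)**.** *Let $G$ have a write-once program with $S$ cells and $L$ layers, and a $(4\delta_p,\eta)$-hint recognizable in $\mathrm{AC}^0$, where $\eta>0$ and $S,p\le\mathrm{poly}(n)$. For every $k\ge0$ and $\alpha\in[0,1]$, a soft MDM with beliefs in $\{0,\pm\delta_p,\pm1\}$ computes $\mathrm{BC}_G$ in*

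$$O\!\left((k+L)\left(1+\frac1p\log\frac1{\max\{\eta,\alpha\}}\right)\right)$$

*rounds and passes the $k$-audit with failure $\alpha$. When $\alpha=0$, it is perfectly calibrated for that audit.*

The proof is in Section B.5.

## 6 RESULTS

Below, lower bounds hold for every constant depth $d$, and upper bounds hold once $d$ exceeds an absolute constant. The notation $\widetilde\Theta$ hides powers of $\log n$ that may depend on $d$.

**Theorem 4** (Global parity)**.** *Let $k\le\mathrm{poly}(n)$, $2\le p\le\sqrt n$ and $0\le\alpha\le2^{-p\log^2n}$. Put $a=\min\{n,\log(1/\alpha)\}$. Among precision-$p$ soft MDMs that pass the $k$-audit with failure $\alpha$, the least number of rounds $T^*$ that computes $\mathrm{GPAR}_n$ satisfies*

$$\Omega\!\left(\frac{(k+1)\,a}{(p+\log n)\log^{d+1}n}\right)\le T^*\le O\!\left(\frac{(k+\log n)\,a}{p}\right).$$

*For $\alpha=0$, the upper bound is attained with perfect calibration. For $k=0$, the lower bound also holds under the positionwise audit.*

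*If a precision-$p$ model runs for polynomially many rounds and passes the full-history audit with failure zero, its canvas ever becomes nonzero with probability at most $2^{-\Omega(n/\log^{d+1}n)}$.*

In particular, the factor $n$ in Theorem 1 is optimal up to logarithmic factors. For failure zero, the picture is as follows.

| State passed between rounds | Rounds for $\mathrm{GPAR}_n$ |
|---|---|
| Latent state (RRM) | $O(\log n)$ |
| Beliefs passing the $k$-audit | $\widetilde\Theta((k+1)n/p)$ |
| Beliefs passing the full-history audit | no polynomial number |
| Correct answers only (RRM) | no polynomial number |

Majority has better hints, and responds much more strongly to precision.

**Theorem 5** (Majority)**.** *Fix $\varepsilon>0$. Let $n$ be odd, $k\le\mathrm{poly}(n)$ and $2\le p\le(\frac12-\varepsilon)\log n$. Form $\mathrm{BC}_{\mathrm{MAJ}_n}$ from the adder-tree program, so that it has $O(n)$ inputs and outputs. At precision $p$, under the $k$-audit with failure zero, its round complexity is*

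$$\widetilde\Theta\bigl((k+1)\sqrt n/2^p\bigr).$$

The proofs are in Sections B.6 and B.7.

## 7 DISCUSSION

For these tasks, the cost of calibrated iteration is the logarithm of the rarity of the first evidence, multiplied by the length of the audit and divided by the precision. RRM's impossibility is the endpoint at which the auditor forgets nothing.

The hypotheses of the lower bound cannot be relaxed much. If calibration may fail with inverse-polynomial probability, the construction of Section B.6 solves global parity in $O((k+\log n)\log n)$ rounds. If the tolerance is raised from $\delta/2$ to $\delta$, a single episode of that construction suffices.

All results concern expressivity under nonuniform $\mathrm{AC}^0$ rounds. We do not claim that training finds these constructions. Nor do we claim that the models in RRM's ablation are calibrated.

## A RELATED WORK

**Circuit models of diffusion.** Svete & Sabharwal (2026) relate MDMs to padded looped Transformers. Jiang et al. (2026) separate sampling with and without revision. Zhang et al. (2026) sharpen that separation to two rounds against $\Theta(\log n/\log\log n)$ for regular languages outside $\mathrm{AC}^0$. These works concern discrete tokens.

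RRM is the closest work. We take from it the round model, the task $\mathrm{GPAR}_n$, and the observation that the first departure from a blank canvas is an $\mathrm{AC}^0$ event. In RRM that departure must reveal a correct answer. Under calibration it need not be informative at all, and Theorem 2 bounds how many uninformative departures earlier ones can support. RRM's trajectory-counting bounds are vacuous for a canvas of length $n$.

**Soft feedback.** Self-conditioning (Chen et al., 2023) and soft masking (Hersche et al., 2026) feed predictions into later rounds. Kawamura et al. (2026) examine why this helps parallel decoding. We know of no earlier round bounds for calibrated feedback.

**Calibration.** Błasiok et al. (2023) connect calibration with optimality under post-processing. Pooling informed and uninformed cases to obtain a chosen posterior is the basic device of Bayesian persuasion (Kamenica & Gentzkow, 2011; Jain & Perchet, 2024). Untruthful forecasts that repair calibration appear in Foster & Hart (2021) and Qiao & Valiant (2021). We use pooling to create memory, and use that memory to enlarge the informed pool. Agreement protocols (Aaronson, 2005; Collina et al., 2025) also iterate beliefs, but among parties with different information. Here one computationally limited party sees the whole input.

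## B FORMAL MODEL AND PROOFS

### B.1 CONVENTIONS

Logarithms are binary, and $n$ is sufficiently large. Circuits have unbounded fan-in AND and OR gates over input literals, and size counts gates. A belief is stored as a sign and polynomially many magnitude bits, with a unique encoding of zero. Each construction adds a constant to the depth of the circuits it is given and keeps the size polynomial. We use freely that integer addition and comparison are in $\mathrm{AC}^0$.

A latent model has $h_0=E(x)$, $h_t=H_t(x,h_{t-1})$ and $Y=R(x,h_{T_0})$, where all maps have bounded depth and polynomial size.

A $q$-random restriction leaves each variable free independently with probability $q$ and fixes the others uniformly. We use two published circuit bounds.

**Fact 1.** *Fix a depth $D$ and a polynomial size bound. There is $\kappa=O(\log^{D-1}n)$, with $\kappa\ge1$, such that every set $A\subseteq\{\pm1\}^n$ recognized within these bounds satisfies the following.*

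1. $|\mathbb E[\mathbf 1_A\prod_jx_j]|\le2^{-\Omega(n/\log^{D-1}n)}$ (Impagliazzo et al., 2012; Håstad, 2014).
2. *For every $q\in[0,1]$ and integer $t\ge1$, a $q$-random restriction of $\mathbf 1_A$ has decision-tree depth at least $t$ with probability at most $(q\kappa)^t$* (Rossman, 2019; Harsha et al., 2023, Theorem 1.1).

### B.2 BALANCED GROWTH

**Lemma 1** (Balanced growth)**.** *For a balanced task with $m\le\mathrm{poly}(n)$, there are sets $K_0\subseteq\dots\subseteq K_J=\{\pm1\}^n$, with $J\le64n$, and a coloring $\chi:\{\pm1\}^n\to\{\pm1\}$ such that:*

1. *The sets and the coloring have circuits of one constant depth and polynomial size.*
2. *$|K_0|=O(\log n)$ and $|K_j\setminus K_{j-1}|\le|K_{j-1}|/32$.*
3. *Each color $e$ occupies half of each $K_j$, and for all $i$,*
$$\Bigl|\sum_{x\in K_j,\ \chi(x)=e}Y_i(x)\Bigr|\le|K_j|/32.$$

*Proof.* View $x$ as a bit string $(a,v)$, where $a$ has length $\ell$. Choose an independent uniform shift $s_a$ for each $a$. Let the rank of $x$ be the integer with binary expansion $v\oplus s_a$, and color $x$ by whether its rank is even. Define

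$$\theta_0=64,\qquad\theta_{j+1}=\min\{2^{n-\ell},\ \theta_j+2\lfloor\theta_j/64\rfloor\},$$

and let $K_j$ contain the inputs of rank below $\theta_j$.

Each $\theta_j$ is even, and $|K_j|=2^\ell\theta_j$. Every growth ratio is at most $1+1/32$, and every ratio before the cap is at least $1+1/64$. Hence $J\le64n$.

Fix $i,j,e$. The sum in item 3 has one independent term for each $a$, of magnitude at most $\theta_j/2$. The input with a given prefix and rank is uniform among inputs with that prefix. Since $Y_i$ is balanced, the sum has mean zero. By Hoeffding's inequality, item 3 fails with probability at most $2\exp(-2^\ell/512)$.

Choose the least $\ell$ with $2^\ell>512\ln(4m(64n+1))$. A union bound gives shifts that work for all $i,j,e$. Hardwiring these $O(\log n)$ shifts gives item 1. □

### B.3 CALIBRATED SIMULATION

*Proof of Theorem 1.* Pad the latent state so that $h_t\in\{\pm1\}^m$. Take the sets of Lemma 1, and hardwire the answers on $K_0$.

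The model runs $J$ stages of $T_0$ rounds. In stage $j$ there are three kinds of input:

- Inputs in $K=K_{j-1}$ are *informed*. We maintain that they can recover $Y$ from $x$ and the previous canvas.
- Inputs in $W=K_j\setminus K_{j-1}$ are *workers*. In round $t$ of the stage they display $h_t/2$.
- All other inputs display zero.

It remains to specify what informed inputs display. Fix a round and a position $i$, and write $w=|W|$.

**Donors.** An informed input is a *donor of sign $e$* if $\chi(x)=Y_i(x)=e$. By Lemma 1, there are at least $|K|/4-|K|/64=120|K|/512$ donors of each sign. Assign disjoint sets of them as follows.

- Add donors to level $+\frac12$ until it holds exactly $3w$ inputs with $Y_i=1$ and $w$ with $Y_i=-1$.
- Add donors to level $-\frac12$ until it holds exactly $w$ inputs with $Y_i=1$ and $3w$ with $Y_i=-1$.
- Let $\Delta=\sum_{x\notin K_j}Y_i(x)$. Add $|\Delta|$ donors of the opposite sign to level zero.

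Every other informed input displays $Y_i$.

There are only $w$ workers, so they exceed none of these targets. Balance gives

$$|\Delta|=\Bigl|\sum_{x\in K_j}Y_i(x)\Bigr|\le|K_j|/16\le33|K|/512.$$

The demand for either sign is thus at most $4w+|\Delta|\le97|K|/512$, which is available. At every nonempty level, the mean of $Y_i$ now equals the level. This is perfect positionwise calibration.

**Circuits.** Assign the donors of each sign in lexicographic order. The displayed value of an informed input is then determined by $Y_i$, by $\chi(x)$, and by comparisons of $x$ with six hardwired thresholds. The workers' states do not depend on these assignments, so the thresholds are well defined.

An informed input of color $e$ displays $-e$ exactly when $Y_i=-e$. It can therefore recover $Y_i$ in the next round. A worker recovers $h_t$ from its canvas, and computes $h_0$ directly in the first round of its stage. In the round after its stage ends, it obtains $Y=R(x,h_{T_0})$. This maintains the invariant with constant depth and polynomial size.

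After stage $J$, one further round displays $Y$ on all inputs. The total is $JT_0+1=O(nT_0)$ rounds. □

### B.4 GROWTH OF BELIEF

*Proof of Theorem 2.* Let $M_t$ be the probability that some canvas up to round $t$ is nonzero, with $M_t=0$ for $t\le0$. Put $\mu=\eta+2\alpha$. Fix $t$, $i$ and a sign $e$, and define

$$B=\{b_{t-k}=\dots=b_{t-1}=0,\ e\,b_{t,i}>0\},$$
$$A=\{b_1=\dots=b_{t-1}=0,\ e\,b_{t,i}>0\}\subseteq B.$$

The event $B$ is determined by the audited information. When $k=0$, it is determined by $b_{t,i}$ alone. On $B$ we have $e\,b_{t,i}\ge\delta$. Outside a part of probability at most $\alpha$, the conditional mean of $eY_i$ is therefore at least $\delta/2$. On that part it is at least $-1$. Hence

$$\mathbb E[\mathbf 1_B\,eY_i]\ge\frac\delta2\Pr[B]-2\alpha\ge\frac\delta2\Pr[A]-2\alpha.\tag{1}$$

To recognize $A$, evaluate $F_1(x,0),\dots,F_t(x,0)$ in parallel. Check that the first $t-1$ are zero, and that coordinate $i$ of the last is nonzero with sign $e$. With both polarities of each gate supplied, this takes depth $d+2$ and at most $2Ts+2\le4Ts$ gates. So $A$ is not a $(\delta/4,\eta)$-hint.

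Every input in $B\setminus A$ had a nonzero canvas by round $t-k-1$. Therefore

$$\mathbb E[\mathbf 1_B\,eY_i]\le\frac\delta4\Pr[A]+\eta+M_{t-k-1}.\tag{2}$$

Together, (1) and (2) give $\Pr[A]\le(4/\delta)(\mu+M_{t-k-1})$. The $2m$ choices of $(i,e)$ cover all inputs whose first nonzero canvas is $b_t$, so

$$M_t\le M_{t-1}+\frac{8m}\delta(\mu+M_{t-k-1}).$$

Let $t_j=\min\{T,j(k+1)\}$. For $t_j<t\le t_{j+1}$ we have $M_{t-k-1}\le M_{t_j}$. Summing over this block gives

$$\mu+M_{t_{j+1}}\le\Lambda(\mu+M_{t_j}),\qquad\Lambda=1+8m(k+1)/\delta.$$

Iterating proves the theorem. □

A model that computes the task has $M_T=1$. Thus

$$T\ge(k+1)\left(\frac{\log(1/(\eta+2\alpha))}{\log\Lambda}-1\right).\tag{3}$$

### B.5 MATCHING CONSTRUCTION

*Proof of Theorem 3.* Write $Q=2^p$ and $\delta=\delta_p=1/(2Q+2)$. A single point is a $(4\delta,2^{-n-1})$-hint, so we may assume $\eta\ge2^{-n-1}$. We first construct a perfectly calibrated model.

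Index the outputs by $(a,e)\in[S]\times\{\pm1\}$, giving two positions for each cell. Parse $\xi$ as

$$\omega\in\{\pm1\}^{2S},\qquad c,\tau\in\{\pm1\},\qquad\nu\in[2Q^2].$$

Call $(u,\nu)$ the *ticket* of the input. There are $N=2Q^2\,2^n$ tickets.

**Participants.** The computation runs in episodes $0,\dots,J$. Each participant in an episode has a *claim* $\gamma\in\{-1,0,1\}$. Participation and claims depend only on $(u,\nu,c)$. We arrange that

$$\mathbb E[\gamma\,G(u)\mid\text{participation in episode }j]=2\delta.\tag{4}$$

Let $A$ be the hint. Choose $g\in\{\pm1\}$ so that the integer $Z=\sum_{u\in A}gG(u)$ satisfies $Z\ge4\delta|A|+\eta2^n$. In episode 0, the tickets in $A\times[Q]$ participate with claim $g$. A set $W_0$ of

$$w_0=Q(Q+1)Z-Q|A|$$

other tickets participates with claim zero. The total is $Q(Q+1)Z\le N$ tickets, and their sum of $\gamma G$ is $QZ$. This gives (4). Since $|A|\le Z/(4\delta)=(Q+1)Z/2$, we also have

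$$w_0\ge Q(Q+1)Z/2\ge\eta N/4.$$

For $j\ge1$, let $W_j$ consist of

$$w_j=\min\{(Q/2)\,w_{j-1},\ \text{number of unused tickets}\}$$

new tickets, and stop when none remain. All these counts are multiples of $Q$. Let $D_j$ consist of the first $2w_j/Q\le w_{j-1}$ tickets of $W_{j-1}$, and put $D_{J+1}=\emptyset$. Episode $j\ge1$ has two kinds of participant:

- inputs with ticket in $W_j$, with claim zero;
- inputs with ticket in $D_j$ and $c=G(u)$, with claim $c$.

Their probabilities are $w_j/N$ and $w_j/(QN)$. Every claim of the second kind is correct, so (4) holds again. The counts grow by a factor $Q/2$ until the tickets run out, so

$$J\le\left\lceil\frac{\log(4/\eta)}{p-1}\right\rceil.$$

Take the $W_j$ to be consecutive lexicographic runs of the tickets outside $A\times[Q]$. Then every $W_j$ and $D_j$ is recognizable in $\mathrm{AC}^0$.

**One episode.** An episode has $L$ writing rounds followed by $k+1$ resting rounds. Participants begin with a zero canvas, and nonparticipants leave their canvas unchanged.

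In writing round $\ell$, a participant fills both positions $i=(a,e)$ of every cell $a$ in layer $\ell$ with $\delta r_i\sigma_i$, where

$$\sigma_i=\begin{cases}\gamma&\text{if }\gamma\ne0\text{ and }e\ne\tau,\\ \omega_i\,v_a(u)&\text{otherwise.}\end{cases}$$

These entries stay fixed for the remaining writing rounds. Position $(a,\tau)$ always lets the model recover $v_a(u)$, so it can evaluate the next layer.

In the first resting round, a participant reads $G(u)=v_S(u)$. If its ticket lies in $D_{j+1}$ and $c=G(u)$, it *returns* to the zero canvas. Otherwise it displays $Y$ permanently.

An input with ticket in $D_j$ thus participates in episode $j$ exactly when it is not yet displaying $Y$. The model can test this without recomputing $G$, so every round is in $\mathrm{AC}^0$. After $(J+1)(L+k+1)$ rounds, every input displays $Y$.

Averaging over $\omega$ and $\tau$ gives, for every participant,

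$$\mathbb E[\sigma_i\mid u,\nu,c]=\gamma/2.\tag{5}$$

**Calibration.** Fix a window $(b_{t-k},\dots,b_t)$ of positive probability. If $b_t$ has entries $\pm1$, then $b_t=Y$ and calibration is immediate. Otherwise all entries of the window lie in $\{0,\pm\delta\}$.

Let $\pi$ be the array of their magnitudes, and let $I$ be the set of positions that are nonzero somewhere in the window. A window meets the writing rounds of at most one episode. It is therefore specified by $\pi$ and the signs $(r_i\sigma_i)_{i\in I}$.

Both $\pi$ and $\sigma$ depend only on $(u,\xi)$. Given $(u,\xi)$, the signs $(r_i\sigma_i)_{i\in I}$ and $(r_i)_{i\notin I}$ are jointly uniform. So the window reveals nothing about $(u,\xi)$ beyond $\pi$, and

$$\mathbb E[Y_i\mid\text{window}]=\begin{cases}0&i\notin I,\\ r_i\sigma_i\cdot\mathbb E[\sigma_iG\mid\pi]&i\in I.\end{cases}\tag{6}$$

For $i\notin I$, this equals $b_{t,i}$. For $i\in I$ there are two cases.

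- *Suppose $b_t\ne0$.* Then $t$ is a writing round. All participants follow the same writing schedule and were zero for the $k$ rounds before the episode. Hence conditioning on $\pi$ is conditioning on participation. By (4) and (5), $\mathbb E[\sigma_iG\mid\pi]=\delta$, and (6) equals $b_{t,i}$.
- *Suppose $b_t=0$.* Then $t$ is a resting round, and conditioning on $\pi$ is conditioning on having returned in this episode. That event depends only on $(u,\nu,c)$. Every returning input had claim zero, because $D_{j+1}\subseteq W_j$. By (5), the right side of (6) is zero.

The model is therefore perfectly calibrated for the $k$-audit. This proves the theorem when $\alpha\le\eta$.

**Allowing failures.** If $\alpha>\eta$, discard the hint. Start episode 0 with $w_0=Q\lfloor\alpha N/Q\rfloor\ge\alpha N/2$ tickets, all with claim zero, and continue as before. The analysis changes only for participants in the writing rounds of episode 0. Their calibration error is at most $\delta$, and their probability is at most $\alpha$. Now $J\le\lceil\log(2/\alpha)/(p-1)\rceil$. □

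### B.6 GLOBAL PARITY

*Proof of Theorem 4.* **Lower bounds.** For the round bound we may assume $T\le(k+1)n$, so $4Ts$ is polynomial. Each $Y_i$ is the parity of the variables other than $x_i$. Fixing $x_i$ and applying Fact 1 shows that the hypothesis of Theorem 2 holds with

$$\eta=2^{-\Omega(n/\log^{d+1}n)}.$$

Also $\log\Lambda=O(p+\log n)$. The restrictions on $p$ and $\alpha$ make the fraction in (3) tend to infinity, and its numerator is $\Omega(a/\log^{d+1}n)$. This proves the round bound.

For the full-history claim, apply Theorem 2 with polynomial $T$, $k=T-1$ and $\alpha=0$. The probability is at most $\eta(1+8nT/\delta_p)=2^{-\Omega(n/\log^{d+1}n)}$.

**Upper bound.** We change variables to expose a broadcast task. Split the coordinates into $n'=\lfloor n/10\rfloor$ groups of between 10 and 19 coordinates. In each group:

- two coordinates supply bits of $r$;
- three further disjoint pairs supply bits of $\xi$, each as the product of its pair;
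- the product of the whole group supplies one bit of $u$.

At least two coordinates of each group appear only in the last product.

Let $G(u)=\prod_gu_g$, which equals $\prod_jx_j$. A binary tree is a write-once program for $G$ with $S=n'-1$ and $L=\lceil\log n'\rceil$. We have enough bits, since $2S\le2n'$ and $2S+2p+3\le3n'$. Discard the surplus ones.

Viewed as linear forms over $\mathbb F_2$, the bits of $(u,r,\xi)$ are independent, so they are jointly uniform. Every form in their span contains both or neither member of each pair. It also contains all or none of the leftover coordinates of each group. Hence the only single coordinates in the span are those used in $r$. Every other coordinate $x_j$ is uniform and independent of $(u,r,\xi)$.

At the positions of $r$, the answers of $\mathrm{GPAR}_n$ are exactly $r_iG(u)$. Run Theorem 3 there, with a single point as the hint. Keep every other position at zero until the model displays its final answer, and then write $x_jG(u)$.

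Before that time, the window is a function of $(u,r,\xi)$. At the other positions we therefore have $\mathbb E[x_jG(u)\mid\text{window}]=0$, so they are perfectly calibrated. Since $\log(1/\max\{2^{-n'-1},\alpha\})\le a$, the number of rounds is

$$O\bigl((k+\log n)(1+a/p)\bigr).$$

This holds for every $\alpha\in[0,1]$. In the range of the theorem $a\ge p$, which gives the stated bound. □

### B.7 MAJORITY

We need a bound on correlation with majority that scales with the size of the set. It adapts the relation between majority and influence (O'Donnell & Wimmer, 2007) and the restriction bound on sensitivity (Boppana, 1997).

**Lemma 2** (Hints for majority)**.** *Let $n$ be odd, and let $A$ and $\kappa$ be as in Fact 1. For every integer $t\ge0$,*

$$\bigl|\mathbb E[\mathbf 1_A\mathrm{MAJ}_n]\bigr|\le\frac{4\kappa}{\sqrt n}\bigl(t\Pr[A]+2^{-t}\bigr).$$

*Proof.* Level $w$ of the cube consists of the points with $w$ positive coordinates. Let $P_w$ be its probability and $a_w$ the density of $A$ in it. Let $N_w$ count the edges between levels $w$ and $w+1$, and let $E_w$ count those with exactly one endpoint in $A$. A uniform edge has uniform endpoints, so $|a_{w+1}-a_w|\le E_w/N_w$.

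Summation by parts gives

$$\mathbb E[\mathbf 1_A\mathrm{MAJ}_n]=\sum_{w=0}^{n-1}(a_{w+1}-a_w)R_w,\qquad R_w=\sum_{v>w}P_v\operatorname{sgn}(v-n/2).$$

Suppose $w\ge(n-1)/2$. Each ratio $P_{w+1+j}/P_{w+1}$ is nonincreasing in $w$, so

$$\frac{R_w}{P_{w+1}}\le\frac{1/2}{P_{(n+1)/2}}\le\sqrt n.$$

Moreover, $N_w=2^nP_{w+1}(w+1)\ge2^nP_{w+1}\,n/2$. Thus $0\le R_w/N_w\le2^{1-n}/\sqrt n$. The symmetry $w\mapsto n-1-w$ extends this to every $w$.

Let $\mathrm{sens}(u)$ count the coordinates whose flip changes $\mathbf 1_A(u)$. Then $2^{-n}\sum_wE_w=\mathbb E[\mathbf 1_A\,\mathrm{sens}]$, and so

$$\bigl|\mathbb E[\mathbf 1_A\mathrm{MAJ}_n]\bigr|\le\frac2{\sqrt n}\,\mathbb E[\mathbf 1_A\,\mathrm{sens}].\tag{7}$$

Now draw $u$ uniformly. Free each coordinate independently with probability $q=1/(2\kappa)$, and fix the rest as in $u$. Let $D$ be the decision-tree depth of the restricted indicator. At most $D$ free coordinates are sensitive at $u$. By Fact 1,

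$$q\,\mathbb E[\mathbf 1_A\,\mathrm{sens}]\le\mathbb E[\mathbf 1_AD]\le t\Pr[A]+\sum_{j>t}\Pr[D\ge j]\le t\Pr[A]+2^{-t}.$$

Combining this with (7) proves the lemma. □

*Proof of Theorem 5.* Write $\delta=\delta_p$, so that $n^{-1/2+\varepsilon}/3\le\delta\le1/10$.

**Lower bound.** We may again assume $T\le(k+1)n$. Fix $(r,\xi)$ and apply Lemma 2 at depth $d+2$, with $t=\lfloor\delta\sqrt n/(16\kappa)\rfloor$. Averaging over $(r,\xi)$ shows that the circuits in Theorem 2 recognize no $(\delta/4,2^{-t})$-hint for any output. Here $t=n^{\Omega(1)}$ and $\log\Lambda=O(\log n)$. Equation (3) gives

$$T=\Omega\bigl((k+1)\,\delta\sqrt n/\log^{d+2}n\bigr).$$

**Upper bound.** A binary tree of adders, followed by one comparison, is a write-once program with $S=O(n)$ and $L=O(\log n)$. Let $\ell=\lceil10\delta\sqrt n\rceil$ and $A=\{u_1=\dots=u_\ell=1\}$. By symmetry and the Berry–Esseen theorem, with $Z$ standard normal,

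$$\mathbb E[\mathrm{MAJ}_n\mid A]=\Pr\Bigl[\Bigl|\sum_{i>\ell}u_i\Bigr|<\ell\Bigr]\ge\Pr[|Z|<10\delta]-O(n^{-1/2}).$$

For $0\le z\le1$ we have $\Pr[|Z|<z]\ge0.68z$, so the right side is at least $5\delta$. Thus $A$ is a $(4\delta,\delta2^{-\ell})$-hint. Theorem 3 gives a perfectly calibrated model with $O((k+\log n)\,\delta\sqrt n)$ rounds. Since $\delta=\Theta(2^{-p})$, the two bounds agree up to logarithmic factors. □
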